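# The Price of Properness for the Lehmann–Hitzler $\mathcal{ALC}$ Refinement Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A refinement step is improper if it leaves the meaning of a concept unchanged. Lehmann and Hitzler tolerate such steps in their $\mathcal{ALC}$ operator for the sake of completeness. We ask how many of them are needed to reach a *short* concept equivalent to a given target, over the empty TBox. With none, the length can be exponential even for role-free targets. With one, every role-free target of length $s$ is reached at polynomial length, provided that the signature has $O(\log s)$ concept names that the target does not use. Without spare names, there are targets of length at most $s$ for which even $s^{1-\varepsilon}$ improper steps force length $2^{s^{\Omega(1)}}$, although $s$ steps suffice to reach the target itself.

## 1 Introduction

Many concept learners for description logics start from $\top$ and specialise their hypothesis with a refinement operator. Following Inductive Logic Programming, one wants this operator to be *proper*, so that every step changes the meaning of the hypothesis. One also wants the final hypothesis to be short.

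The operator $\rho_\downarrow$ of Lehmann and Hitzler [10], on which DL-Learner was built, is not proper. Its authors consider deleting the improper steps, and decide against this because completeness is likely to be lost. They use a closure instead, which passes through improper steps until the meaning changes. This suggests that improper steps are mere overhead whenever proper steps alone reach the target, as they do for all role-free targets.

We show that the length of the solution is at stake too. Our question is: *how many improper steps does $\rho_\downarrow$ need in order to reach a target at polynomial length?* For the empty TBox, we prove the following.

1. **Zero is too few.** Proper steps reach the parity of $n$ concept names only at length $n2^{n-1}$ or more, in every signature (Theorem 1).
2. **One is enough, given spare names.** If $O(\log s)$ concept names do not occur in a role-free target of length $s$, then it is reached at polynomial length with at most the first step improper (Theorem 2).
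3. **Otherwise almost linearly many are needed.** For every $\varepsilon>0$, some targets of length at most $s$ require length $2^{s^{\Omega(1)}}$ unless more than $s^{1-\varepsilon}$ steps are improper. These targets are reachable by proper steps, and they are role-free if the signature has no roles (Theorem 3).

Thus a few irrelevant concept names can reduce the number of improper steps from almost linear to one.

Section 2 fixes notation. Section 3 treats chains with no improper steps, or none in succession. Sections 4 and 5 prove the upper bound and the main lower bound. Related work is discussed in Section 6, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Concepts and the Operator

We use the notation of [10]. The sets $N_C\neq\emptyset$ and $N_R$ of concept names and roles are finite, and **the TBox is empty throughout**. The length of a concept counts its concept, role, quantifier and connective symbols. A *literal* is a concept name or its negation. Passing to negation normal form (NNF) at most doubles the length.

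Let $M$ be the least set that contains all literals and all $\exists r.\top$, and that contains $\forall r.C$ whenever it contains $C$. A *clause* is a disjunction of one or more members of $M$, with repetitions allowed. Since the subsumption hierarchy is flat, a step of $\rho_\downarrow$ other than $\top\rightsquigarrow\bot$ does one of the following:

- it replaces an occurrence of $\top$ by a clause;
- it conjoins a clause to an occurrence of a literal, a restriction or a disjunction;
- it replaces an occurrence of $\forall r.A$, with $A\in N_C$, by $\forall r.\bot$.

**Definition 1 (chain for a target).** A *chain for* $C$ is a refinement chain of $\rho_\downarrow$ from $\top$ to a concept equivalent to $C$. That last concept is its *result*. A step $D\rightsquigarrow D'$ is *improper* if $D\equiv D'$, and *proper* otherwise.

All concepts in a chain for $C$ subsume $C$. We call an element of an interpretation *excluded* once the current concept is false at it. A step is proper iff it excludes a new element.

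*Remark.* We do not use the completeness statements of [10], because they need a small correction. Let $N_C=\{A_1,A_2\}$ and $N_R=\{r\}$. Let $x$ satisfy $A_1$ and have three successors: itself, a leaf satisfying only $A_1$, and a leaf satisfying only $A_2$. By induction, each member of $M$ is false at some successor of $x$. In a concept reachable from $\top$, the filler of every universal restriction is subsumed by a member of $M$, so all these restrictions are false at $x$. A reachable concept true at $x$ is therefore true at any copy of $x$ with additional successors. Hence $\forall r.(A_1\sqcup A_2)$ has no chain. Adding $\forall r.\top$ to $M$ removes this obstacle. All our proofs hold with or without that addition.

### 2.2 Chains as Forests of Clauses

A step is *outer* if it takes place outside the scope of all quantifiers, and *inner* otherwise. The positions of a clause introduced by an outer step are its *slots*. The disjunct in a slot is its *guard*.

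Each outer step *attaches* a clause either to the *root* or to a slot. The first clause is attached to the root. Conjoining a clause to a guard attaches it to that guard's slot. Conjoining it to a whole clause attaches it where that clause is attached. Conversely, every attachment can be carried out by a step. Inner steps only modify guards that are restrictions.

The meaning of the resulting forest is given recursively:

- A slot *fails* at $x$ if its guard is false at $x$ or some clause attached to it rejects $x$.
- A clause *rejects* $x$ if all its slots fail at $x$.

An element is excluded iff some clause attached to the root rejects it.

**Lemma 1 (unrestricted chains).** *Every role-free concept $C$ of length $s$ has a chain with $O(s)$ steps and a result of length $O(s)$. Its only root clause is $A\sqcup\neg A$, for any chosen $A\in N_C$.*

*Proof.* Assume that $C$ is in NNF, with $\top$ and $\bot$ expressed through $A$. Given a literal $g$, we *insert* a concept $F$ at a slot as follows. If $F$ is a literal, attach it as a clause. If $F=F_1\sqcap F_2$, insert both conjuncts. If $F=F_1\sqcup F_2$, attach $g\sqcup g$ and insert $F_i$ at its $i$-th slot. By induction, wherever $g$ is true, some clause attached to the given slot rejects iff $F$ is false.

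Start with $A\sqcup\neg A$. Insert $C$ at the first slot with $g=A$, and at the second with $g=\neg A$. ∎

## 3 Avoiding Improper Steps

Every role-free target has a chain of proper steps: attach to the root one clause for each falsifying assignment. Sometimes nothing better is possible. Let $\mathit{Odd}_n$ be the usual concept of length $O(n^2)$ that holds iff an odd number of $A_1,\dots,A_n$ hold.

**Theorem 1 (no improper step).** *Let $n\ge2$. Whatever other names and roles are available, every chain for $\mathit{Odd}_n$ without improper steps has a result of length at least $n2^{n-1}$.*

*Proof.* When a root clause $K$ is attached, all its guards are false at some element $x$, which must be even. Take a copy of $x$ with the same successors and with $A_i$ flipped. This copy is odd, so it satisfies some guard of $K$, necessarily a literal on $A_i$. Thus $K$ has a literal on every $A_i$, and all these literals are false under one even assignment $w_K$. Call their slots *critical*.

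Suppose that some step attaches a clause to a critical slot, and consider the first such step. Let the slot belong to $K$, and let $y$ be newly excluded. The guard of this slot is true at $y$, and all other slots of $K$ fail at $y$. The other critical slots have no attachments, so their guards are false at $y$. Then $y$ differs from $w_K$ in exactly one $A_i$. So $y$ is odd, a contradiction.

Hence $K$ only ever rejects elements with assignment $w_K$. The result needs $2^{n-1}$ root clauses, each with at least $n$ literals. ∎

For role-free targets, a closure that looks just two steps ahead avoids this loss.

**Proposition 1 (no two in succession).** *Every role-free concept $C$ of length $s$ has a chain with no two consecutive improper steps and a result of length $O(s^2)$.*

*Proof.* We may assume that some name $A$ occurs in $C$. Perform the attachments of Lemma 1, stopping as soon as the current concept is equivalent to $C$. After each improper step, some assignment to the names of $C$ falsifies $C$ and is not yet excluded. Attach to the root the clause that excludes just this assignment. This step is proper, and in total we add $O(s)$ clauses of length $O(s)$. ∎

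Neither Proposition 1 nor Theorem 2 below extends to all reachable targets with roles. This is the phenomenon anticipated in [10, Section 3.2]. Let $D_0=\exists r.\top$ and $D_{j+1}=\forall r.\bot\sqcup\exists r.D_j$. These concepts are reachable from $\top$.

**Proposition 2 (nested roles).** *Every chain for $D_j$ begins with $j$ improper steps.*

*Proof.* The $\exists$-depth of an NNF concept is the maximal number of nested existential quantifiers in it. We claim that for each element $x$ outside $D_j$ we can add an element $x'$ in $D_j$ that falsifies every concept of $\exists$-depth at most $j$ that $x$ falsifies. For $j=0$, take a copy of $x$ with an additional $r$-successor. For $j>0$, the element $x$ has an $r$-successor $y$ outside $D_{j-1}$. Take a copy of $x$ with the additional $r$-successor $y'$.

By the claim, a concept of $\exists$-depth at most $j$ that subsumes $D_j$ is equivalent to $\top$. Each step raises the $\exists$-depth by at most one. ∎

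## 4 One Improper Step Suffices with Spare Names

**Theorem 2 (one improper step).** *There is a constant $c$ with the following property. Let $C$ be role-free of length $s\ge2$, and suppose that at least $c\log s$ names of $N_C$ do not occur in $C$. Then $C$ has a chain with a result of length at most $s^c$ in which every step after the first is proper.*

The idea is to let a few counterexamples to $C$ witness all steps, by reusing them under different values of the spare names.

Let $X$ be the set of names in $C$, and let $Z$ be the set of assignments to $X$ that falsify $C$. We may assume that both are nonempty. Choose $W\subseteq Z$ with $|W|\le 2s$ such that every literal true somewhere in $Z$ is true somewhere in $W$.

By Spira's theorem [13], a Boolean formula of size $s$ has an equivalent formula of fan-in two and depth $O(\log s)$. By duplicating subformulas, we can therefore define $Z$ by a formula $F$ of *level* $d=O(\log s)$. Here a formula of level $0$ is a literal or the constant false, and a formula of level $j$ has the form $(F_1\wedge F_2)\vee(F_3\wedge F_4)$ with all $F_i$ of level $j-1$. We replace each literal that is false throughout $Z$ by the constant false. The formula still defines $Z$, since its value is unchanged on $Z$ and can only decrease elsewhere.

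In this section, a *point* is an assignment to $N_C$. We write $\langle \ell_1,\dots,\ell_m\rangle$ for the clause consisting of the complements of the literals $\ell_i$. Its *$\ell_i$-slot* thus fails whenever $\ell_i$ is true. A partial assignment is identified with the list of literals that it makes true.

A *construction at a slot $\sigma$* is a sequence of attachments, each to $\sigma$ or to a slot of an earlier clause of the sequence. It *rejects* a point if one of its clauses attached to $\sigma$ does. It is *$W$-proper* if each attachment makes it reject a new point whose $X$-part lies in $W$. We call such a point a *witness*. Witnesses can be changed freely on names that the construction does not mention.

### 4.1 Building the Formula

**Lemma 2 (one setting of the spare names).** *Using spare names $P_{ji}$ with $1\le j\le d$ and $1\le i\le4$, there is a $W$-proper construction of length $2^{O(d)}$ with the following property. If all $P_{ji}$ are false at a point, then the point is rejected iff it satisfies $F$.*

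*Proof.* We use induction on the level. For a literal $\ell$, attach $\langle\ell\rangle$. A witness exists by the choice of $W$. For the constant false, attach nothing. At level $j$, attach
$$\langle P_{j1},P_{j2},\neg P_{j3},\neg P_{j4}\rangle\quad\text{and}\quad\langle P_{j3},P_{j4},\neg P_{j1},\neg P_{j2}\rangle,$$
and then carry out the construction for $F_i$ at the $P_{ji}$-slot, for $i=1,\dots,4$. The behaviour when all $P_{ji}$ are false is as stated.

The first two attachments have witnesses because their lists of literals are consistent and mutually exclusive. For an attachment belonging to $F_1$, take the witness given by induction, and make $P_{j2}$ true and the other three names of level $j$ false. The second clause does not reject this point. The first rejects it iff the construction for $F_1$ does. So it remains a witness. The other cases are symmetric. ∎

**Lemma 3 (all settings).** *Let $L$ be a list of one or two literals on distinct spare names. Using $8d+2$ further spare names, there is a $W$-proper construction of length $2^{O(d)}$ such that*

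1. *every point with $X$-part in $Z$ is rejected;*
2. *every other rejected point satisfies all literals of $L$.*

*Proof.* Let $\mathcal P$ consist of the $P_{ji}$ and one more name $P_0$, and let $\mathcal V$ be a disjoint copy of $\mathcal P$. For an assignment $\beta$ to $\mathcal P$, let $\beta'$ be its copy on $\mathcal V$. For $P\in\mathcal P$, let $P^\beta$ be the literal on $P$ that is false under $\beta$.

In the first phase, do the following for each $\beta$ in turn.

- (a) Attach $K_\beta=\langle L,P_0^\beta,\beta'\rangle$.
- (b) Apply Lemma 2 at its $P_0^\beta$-slot, with $P_{ji}^\beta$ in place of $P_{ji}$.
- (c) Attach $\langle\beta\rangle$ to its $\ell$-slot, for each $\ell\in L$.

All witnesses for these steps are chosen to satisfy $\beta'$, so that no $K_\alpha$ with $\alpha\ne\beta$ rejects them. For (a), take any $X$-part in $W$ and make $L$ and $P_0^\beta$ true. For (b), take the witness from Lemma 2, and make $L$ true and $P_0^\beta$ false. For (c), take any $X$-part in $W$, satisfy $\beta$, and make $\ell$ the only false literal of $L$.

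In the second phase, attach $\langle\neg\ell\rangle$ to the $\ell$-slot of $K_\beta$, for each $\beta$ and each $\ell\in\beta'$. As a witness take a point with $X$-part in $W$ that satisfies $\beta$, violates $L$, and differs from $\beta'$ exactly in $\ell$. The clause $K_\beta$ rejects this point after the step but not before. No other $K_\alpha$ rejects it, since the slot of a false literal of $L$ in $K_\alpha$ fails only under $\alpha$.

At the end, all slots belonging to $\mathcal V$ fail everywhere. Consider a point with $\mathcal P$-part $\beta$. By Lemma 2, $K_\beta$ rejects it iff its $X$-part is in $Z$. If it violates $L$, no other $K_\alpha$ rejects it. ∎

### 4.2 Combining Three Copies

Each construction from Lemma 3 may reject too much, but only where $L$ holds. We let constructions with incompatible lists correct each other.

*Proof of Theorem 2.* Take four more spare names $E,G,H,J$. The first step is the improper step
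$$\top\rightsquigarrow\langle E,\neg E,H\rangle .$$
We continue as follows.

1. For each $w\in W$, attach $\langle w,J\rangle$ to the $E$-slot. This newly excludes the points satisfying $w$, $J$, $\neg E$ and $H$.
2. Apply Lemma 3 at the $H$-slot with $L=(\neg G)$. In each witness, make $J$ true and $E,H$ false. The other two root slots then fail, so the step is proper. From now on the $H$-slot fails at every point with $X$-part in $Z$.
3. Apply Lemma 3 with $L=(G,\neg H)$, first at the $E$-slot and then at the $\neg E$-slot. In each witness, make $J$ false. Make $E$ false in the first application and true in the second. Again every step is proper.

At a point with $X$-part in $Z$, all three root slots fail. Consider any other point. If it satisfies $G$ and $\neg H$, then the $H$-slot does not fail. Otherwise no clause attached to the $E$-slot or the $\neg E$-slot rejects it, so one of these two slots does not fail. The result is therefore equivalent to $C$. It has length $2^{O(d)}+O(s^2)$ and uses $8d+6$ spare names. ∎

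## 5 The Lower Bound without Spare Names

**Theorem 3 (almost linearly many improper steps).** *For every $\varepsilon\in(0,1)$ there is a $\delta>0$ such that the following holds for all large $s$. In every signature with $|N_C|\ge s^\varepsilon$ and $|N_C|+|N_R|\le s/10$, there is a concept $C$ of length at most $s$, role-free if $N_R=\emptyset$, such that*

1. *$C$ itself is reachable from $\top$ in at most $s$ steps;*
2. *$C$ has a chain without improper steps;*
3. *every chain for $C$ with at most $s^{1-\varepsilon}$ improper steps has a result of length at least $2^{s^\delta}$.*

We first identify a property of the set of counterexamples that forces a chain to exclude them essentially one at a time. We then show that the graph of a hash function has this property, and that it can be defined by a short concept.

### 5.1 Rigid Sets

Fix $\nu$ concept names. An element is *plain* if it has no successors and satisfies none of the other names. In this section, a *point* is a vector in $\{0,1\}^\nu$, identified with the plain elements that it describes.

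A *cube* is either empty or obtained from $\{0,1\}^\nu$ by fixing some coordinates. An *expression* is a term built with binary $\cup$ and $\cap$ whose leaves are cubes.

**Definition 2 (rigidity).** Let $k\ge1$. A set $Z\subseteq\{0,1\}^\nu$ is *$k$-rigid* if, for every expression with at most $133k$ leaves and value $R\subseteq Z$, there is a set $B\subseteq Z$ with $|B|\le k$ and
$$|R|\le 2k+\lambda .$$
Here $\lambda$ is the number of leaves that fix at least two coordinates and contain exactly one point of $Z\setminus B$.

Rigidity speaks only about small expressions. It nevertheless controls chains of any length.

**Lemma 4 (one counterexample per step).** *Let $Z$ be $k$-rigid. Consider a chain from $\top$ that has at most $k$ improper steps and excludes only plain elements from $Z$. If it has $p$ proper steps, then it excludes fewer than $p+23k$ points.*

*Proof.* On plain elements, every guard is either constant or a literal on one of the $\nu$ coordinates. Inner steps do not change these values, so they are improper and can be ignored. Let $K_1,K_2,\dots$ be the clauses attached by outer steps. We call a clause proper or improper according to its step.

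A *refutation* of a point $w$ is a set $T$ of clauses with two properties. It contains a root clause, and whenever a slot of a clause in $T$ has a guard true at $w$, some clause in $T$ is attached to that slot. The first $j$ clauses exclude $w$ iff they contain a refutation of $w$. For each excluded $w$, let $\tau(w)$ be the least such $j$, and fix a refutation $T_w\subseteq\{K_1,\dots,K_{\tau(w)}\}$.

For each proper $K_j$, choose a point $w$ with $\tau(w)=j$ as its *owner*. Distinct clauses have distinct owners. All guards of $K_j$ are false at its owner $w$, because $K_j\in T_w$ and nothing is attached to $K_j$ at time $j$.

*Selecting clauses.* A point is *near* a clause if it makes the guards of at most three slots true. Go through the proper clauses in order. *Select* a clause if some point of $Z$ other than its owner is near it and has so far been a partner fewer than three times. In that case, make one such point its *partner*.

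Call an excluded point *lucky* unless it owns an unselected clause. It suffices to show that fewer than $23k$ points are lucky.

Suppose otherwise. Order the lucky points by $\tau$, with owners first among ties. Let $Y_0$ consist of the first $23k$, and let $j^*$ be the largest value of $\tau$ on $Y_0$. Every selected $K_j$ with $j\le j^*$ has its owner in $Y_0$, so there are at most $23k$ such clauses. Hence at most $23k/3$ points have been a partner three times by time $j^*$. Removing these from $Y_0$ leaves a set $Y$ with
$$|Y|\ge 46k/3>15k .$$

*The refutations of $Y$ use few clauses.* Let $\mathcal U=\bigcup_{w\in Y}T_w$, and let $x$ be the number of unselected proper clauses in $\mathcal U$. Suppose that such a clause lies in $T_w$ with $w\in Y$. Then $w$ is not its owner, since $w$ is lucky, and $w$ was available as a partner. So $w$ is not near it, and at least four clauses of $\mathcal U$ are attached to its slots. Therefore
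$$4x\le|\mathcal U|\le x+23k+k,$$
which gives $x\le8k$ and $|\mathcal U|\le32k$.

*A small expression.* Call a slot of $K\in\mathcal U$ *special* if a clause of $\mathcal U$ is attached to it, or if $K$ is selected and the slot's guard is true at the partner of $K$. There are at most $32k+3\cdot23k=101k$ special slots. Let $Q_K$ be the cube on which the guards of all non-special slots of $K$ are false. Let $S_\sigma$ be the cube on which the guard of $\sigma$ is false. Put
$$R_K=Q_K\cap\bigcap_{\sigma\text{ special in }K}\Big(S_\sigma\cup\bigcup_{K'\in\,\mathcal U\text{ attached to }\sigma}R_{K'}\Big),$$
and let $R$ be the union of the $R_K$ over the root clauses in $\mathcal U$. Then $R$ is the set of points with a refutation inside $\mathcal U$, so $Y\subseteq R\subseteq Z$. The expression has at most $32k+101k=133k$ leaves.

Take $B$ as in Definition 2. No $S_\sigma$ counts towards $\lambda$. If $K$ is selected, then $Q_K$ contains both its owner and its partner, so it counts only if one of them is in $B$. This happens for at most $k+3k$ selected clauses. There are at most $k+8k$ other clauses in $\mathcal U$. So $\lambda\le13k$ and $|R|\le15k$, contradicting $|Y|>15k$. ∎

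### 5.2 Graphs of Hash Functions Are Rigid

A random function is *$t$-wise independent* if its values at any $t$ or fewer distinct arguments are independent and uniform. We use Harris's inequality [5]: if finitely many events are increasing in a family of independent bits, then the probability of their intersection is at least the product of their probabilities.

**Lemma 5 (existence of rigid sets).** *Let $\gamma$ be sufficiently large, $n=\gamma^7$ and $k\ge1$. If $h:\{0,1\}^\gamma\to\{0,1\}^n$ is $133k\gamma^2$-wise independent, then with positive probability $Z=\{(a,h(a))\mid a\in\{0,1\}^\gamma\}$ is $k$-rigid.*

*Proof.* We call $a$ the *index* of $(a,h(a))$. The probability that the values of some $\gamma+1$ distinct indices all agree in some $4\gamma$ coordinates is at most
$$2^{\gamma(\gamma+1)}\,n^{4\gamma}\,2^{-4\gamma^2}=o(1).$$
Call a nonempty cube *narrow* if it fixes more than $5\gamma$ coordinates. Outside the event just bounded, every narrow cube contains at most $\gamma$ points of $Z$.

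*Schemes.* A *scheme* is a term with at most $133k$ leaves, each of which is a cube that is not narrow or a set $I$ of at most $\gamma$ indices. There are $2^{O(k\gamma^2)}$ schemes. The scheme of an expression is obtained by replacing each narrow leaf with the set of indices of its points in $Z$.

Fix a scheme. Its index sets are always counted with multiplicity. An index is a *hub* if it lies in more than $133\gamma$ of them, so there are at most $k$ hubs. Write $I^\circ$ for $I$ without the hubs. An index $a$ is *shared* if it is not a hub and $|I^\circ|\ge2$ for every $I\ni a$. For shared $a$ we define three objects.

- $G_a$ is the set of all $y\in\{0,1\}^n$ such that $(a,y)$ lies in the value of the scheme when the sets containing $a$ are read as the full cube and the other sets as the empty cube. It does not depend on $h$.
- $U_a$ is the set of coordinates $i\le n$ such that every $I\ni a$ has some $b\in I^\circ$ with $h(b)_i\ne h(a)_i$.
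- $\mathcal E_a$ is the event that $h(a)$ belongs to $G_a$ and is the only member of $G_a$ that agrees with $h(a)$ outside $U_a$.

*Failure of rigidity implies many events $\mathcal E_a$.* Suppose that an expression with value $R\subseteq Z$ violates Definition 2. Pass to its scheme, and let $B$ consist of the points of $Z$ indexed by hubs. Each point of $Z\setminus B$ whose index is not shared has its own leaf counting towards $\lambda$. So more than $k$ points of $R$ have shared indices.

Let $(a,h(a))$ be one of them. Then $h(a)\in G_a$. Let $y\in G_a$ agree with $h(a)$ outside $U_a$. A narrow leaf containing $(a,h(a))$ fixes no coordinate in $U_a$, because two of its points differ there. So it also contains $(a,y)$. By monotonicity, $(a,y)\in R\subseteq Z$, and hence $y=h(a)$. Thus $\mathcal E_a$ holds.

*The probability of one event.* Again fix a scheme, independently of $h$. For a non-hub $a$ put
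$$N(a)=\{a\}\cup\bigcup_{I\ni a}I^\circ,\qquad \omega(a)=\sum_{I\ni a}2^{1-|I^\circ|}.$$
Then $|N(a)|\le133\gamma^2$. Let $a$ be shared. The event $\mathcal E_a$ depends only on the values of $h$ on $N(a)$. The set $U_a$ is determined by the differences $h(b)\oplus h(a)$ with $b\in N(a)\setminus\{a\}$, which are jointly uniform and independent of $h(a)$. Given $U_a$, at most $2^{n-|U_a|}$ values of $h(a)$ satisfy $\mathcal E_a$, namely at most one for each setting of the other coordinates.

The coordinates lie in $U_a$ independently, with a common probability $\pi$. By Harris's inequality, and since $1-x\ge4^{-x}$ for $0\le x\le\frac12$,
$$\pi\ge\prod_{I\ni a}\big(1-2^{1-|I^\circ|}\big)\ge4^{-\omega(a)}.$$
Consequently
$$\Pr[\mathcal E_a]\le\mathbb E\big[2^{-|U_a|}\big]=(1-\pi/2)^n\le\exp\big(-4^{-\omega(a)}n/2\big).$$

*The union bound.* Fix also a set of $k$ shared indices. Since $j2^{1-j}\le1$ for all integers $j\ge 0$, we have $\sum_a\omega(a)\le133k$. So at least $k/2$ of the chosen indices satisfy $\omega(a)\le266$. The relation $b\in N(a)$ is symmetric on non-hubs, so each $N(a)$ meets at most $(133\gamma^2)^2$ sets $N(a')$. We can therefore greedily pick $\Omega(k/\gamma^4)$ of these indices with pairwise disjoint sets $N(a)$.

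Together these sets have at most $133k\gamma^2$ members, so the corresponding events are independent. All of them hold with probability at most
$$\exp(-\Omega(kn/\gamma^4))=\exp(-\Omega(k\gamma^3)).$$
There are $2^{O(k\gamma^2)}$ choices of the scheme and the $k$ indices. All implied constants are absolute, so the total probability of failure tends to $0$ as $\gamma$ grows, uniformly in $k$. ∎

### 5.3 A Short Concept for a Rigid Set

We use the following theorem of Guruswami, Umans and Vadhan [4, Theorem 3.3]. Let $e$ be an irreducible polynomial of degree $\gamma$ over $\mathbb F_q$, and let $u,m$ be positive integers. Give each polynomial $f$ of degree less than $\gamma$ the $q$ neighbours $(y,\Gamma_y(f))$ for $y\in\mathbb F_q$, where
$$\Gamma_y(f)=\big((f^{u^i}\bmod e)(y)\big)_{0\le i<m}.$$
Then every set $S$ of at most $u^m$ polynomials has at least $(q-(\gamma-1)(u-1)m)\,|S|$ neighbours.

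**Lemma 6 (short hash functions).** *Fix an integer $b\ge1$. Let $\gamma\ge2$ be a power of two and $1\le t\le2^\gamma$. There is a $t$-wise independent $h:\{0,1\}^\gamma\to\{0,1\}^n$ whose graph is always defined by a role-free concept of length $n\gamma^{O(b)}t^{1+3/b}$.*

*Proof.* Put $u=\gamma^b$ and $q=2\gamma^2u\le u^{1+3/b}$. Let $m\le\gamma$ be the least positive integer with $u^m\ge t$. Then $q^m\le(ut)^{1+3/b}$. Read $a\in\{0,1\}^\gamma$ as a polynomial with coefficients $0$ and $1$. Following Siegel [12], let
$$h(a)=\bigoplus_{y\in\mathbb F_q}\Theta_y(\Gamma_y(a)),$$
where the tables $\Theta_y:\mathbb F_q^m\to\{0,1\}^n$ have independent uniform entries.

Every nonempty set $S$ of at most $t$ indices has more than $q|S|/2$ neighbours. So some member of $S$ reads a table entry that no other member reads. Its value is uniform and independent of the other values, and $t$-wise independence follows by induction on $|S|$.

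Since $q$ and $u$ are powers of two, each $\Gamma_y$ is linear over $\mathbb F_2$. Each bit of $\Gamma_y(a)$ is thus a parity of bits of $a$, and has a formula of length $O(\gamma^2)$. Case distinction on these bits gives a formula of length $O(q^m\gamma^2)$ for each bit of $\Theta_y(\Gamma_y(a))$. The graph of $h$ is a conjunction of $n$ parity conditions, each on $q$ such formulas and one variable. Its length is $O(nq^2q^m\gamma^2)$. ∎

*Proof of Theorem 3.* Let $k=\lceil s^{1-\varepsilon}\rceil$ and $b=\lceil3/\varepsilon\rceil$. Let $\gamma$ be a power of two between $2s^\delta$ and $4s^\delta$, and put $n=\gamma^7$ and $\nu=\gamma+n$. For large $s$, Lemmas 5 and 6 give a $k$-rigid set $Z\subseteq\{0,1\}^\nu$ with $2^\gamma$ points. It is defined by a concept of length at most $\gamma^{c'}s^{1-\varepsilon^2}$, where $c'$ depends only on $\varepsilon$. Choose $\delta$ so small that this length is $o(s)$ and that $\nu\le s^\varepsilon$ for large $s$.

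Apply Lemma 1 to the negation of this concept, with $A$ among the $\nu$ names. Add to the root clause all the remaining concept names and all $\exists r.\top$, and let $C$ be the result. It has length at most $o(s)+4s/10\le s$, and it is false exactly at the plain elements from $Z$. Every step of this chain after the first increases the length, which proves (1).

For (2), attach to the root one clause for each point of $Z$, each with the same additional disjuncts.

For (3), Lemma 4 shows that a chain for $C$ with at most $k$ improper steps has more than $2^\gamma-23k\ge2^{s^\delta}$ proper steps. Each of them adds a clause to the result. ∎

## 6 Related Work

The closest work is that of Lehmann and Hitzler [9, 10, 11]. They determine which combinations of completeness, properness, finiteness and non-redundancy are attainable, and they obtain properness through the closure of Badea and Nienhuys-Cheng [1]. Those results concern which concepts can be reached. The targets in Theorems 1 and 3 can be reached by proper steps, and only the length suffers. We are not aware of earlier bounds on concept length in terms of the number of improper steps.

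For $\mathcal{EL}$, Lehmann and Haase [8] give an ideal operator. Kriegel [7] shows that chains in $\mathcal{EL}$ can be non-elementarily long. Ten Cate, Funk, Jung and Lutz [14] construct ideal operators of exponentially bounded depth and show that sample efficiency depends on the operator. These works do not treat improper steps as a resource.

In genetic programming, mutations that leave the fitness unchanged are called neutral. Durrett, Neumann and O'Reilly [3] analyse how accepting them affects the running time on two model problems. Our lower bounds concern the size of the result, and they hold however well the steps are chosen.

The hash function in Lemma 6 is the known combination of [12] with [4], as described for example in [2]. We only add the estimate of its formula length. The union bound in Lemma 5 is in the tradition of counting lower bounds for formulas, for which see [6].

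## 7 Conclusions and Further Work

Over the empty TBox, $\rho_\downarrow$ needs its improper steps for short solutions even where it does not need them for completeness. For role-free targets of length $s$, the worst-case number required for polynomial length is exactly one if logarithmically many spare names are available, and $s^{1-o(1)}$ if none are.

The results also describe the plateaus met by the learning algorithm of [10]. Let $N_R=\emptyset$, and take one fully described example for each assignment, labelled by the target. A step in a chain for the target is then proper iff it improves the quality. Our bounds thus count the steps without improvement that a search must accept on its way to a short solution.

Theorem 2 shows that a good chain exists, but not that a heuristic will find it. The targets of Theorem 3 are obtained probabilistically, and explicit ones would be of interest. It also remains open how few spare names suffice in Theorem 2, and what happens when the result only has to approximate the target.
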